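# THE FIXED INTENSITY BOOTSTRAP AT MOST DOUBLES THE LEVEL OF COUNT TESTS FOR HAWKES PROCESSES UP TO CRITICALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed intensity bootstrap (FIB) of Cavaliere, Lu, Rahbek and Stærk-Østergaard freezes the intensity of a point process at its observed path, and so ignores the feedback from events to intensity. It is known to be valid in large samples from stationary models. We ask how wrong it can be. For the FIB test of a specified self-exciting intensity based on the number of events, we give an answer that holds for every sample span, baseline and nonnegative kernel. If the branching ratio is at most one, the lower-tail test of nominal level $\alpha$ has size at most $2\alpha$. An explicit smaller constant applies below one. The constant $2$ is best possible, and the bound fails abruptly beyond criticality: over branching ratios arbitrarily little above one, the worst-case size of the 5% test exceeds 25%. The upper-tail test never over-rejects. For Hawkes processes started empty, with known baseline and kernel shape, it follows that the 95% FIB percentile interval based on the maximum likelihood estimator covers the branching ratio with asymptotic probability at least 92.5%, uniformly on compact subsets of $(0,1]$. It also follows that the limiting distribution function of the Dickey–Fuller $t$-ratio without deterministic terms is at most twice the standard normal one.

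## 1. Introduction

In a self-exciting point process each event raises the rate of later events. The leading example is the Hawkes process, where the strength of this feedback is measured by the branching ratio $a$. Stationarity with a positive baseline requires $a<1$, and estimates close to one are common in finance; see Jaisson and Rosenbaum (2015).

For inference in such models, Cavaliere, Lu, Rahbek and Stærk-Østergaard (2023), henceforth CLRS, proposed the fixed intensity bootstrap (FIB). It draws Poisson samples from the intensity path computed on the original data. CLRS prove that the FIB is first-order valid for stationary and ergodic models. In their simulations it also does well with about fifty events and $a=0.8$, although the bootstrap samples contain no feedback at all.

This raises the question of how large the error from ignoring feedback can ever be. A fixed-parameter limit theorem cannot answer it. Nor is it obvious that there is any nontrivial bound. After a random time change, the FIB treats a stopping time of a Poisson process as a fixed sample size, and for general stopping times this can push the size of a test towards one. We show that for count tests there is a sharp bound, and that for Hawkes processes it holds exactly up to the critical value $a=1$. The paper makes four contributions.

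The first and main contribution concerns the test that rejects a specified intensity when too few events are observed. This is the direction in which the FIB can over-reject, and it is the direction used to conclude that a process is subcritical. We prove that its size is at most $\alpha/\kappa(a)$, where $\kappa$ is explicit and falls from $\kappa(0)=1$ to $\kappa(1)=1/2$. The only conditions are that an added event never lowers the intensity, and that it raises the integrated intensity by at most $a\le1$. The same method shows that the opposite test is conservative, so two-sided tests are covered as well.

The second contribution is sharpness. For every kernel shape, the worst-case size over subcritical Hawkes processes equals $2\alpha$. Once $a$ may exceed one, by however little, it jumps to at least $\exp(-z_\alpha^2/2)$, where $z_\alpha$ is the upper $\alpha$-quantile of the normal law.

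The third contribution concerns confidence intervals for $a\le1$ when the kernel shape is known. If exogenous events are recorded as such, we obtain a finite-sample coverage bound for any baseline. If they are not, but the baseline is a known constant and the process starts empty, we obtain an asymptotic bound for the percentile interval of CLRS that is uniform up to and including $a=1$.

Fourth, we deduce a global bound on the Dickey–Fuller distribution without deterministic terms and on its local-to-unity versions on the stationary side.

To our knowledge, no finite-sample size bound for the FIB was available. The closest results are of two kinds. Martingale inequalities allow arbitrary feedback, but either fix their thresholds in advance or pay for using the observed variance. Freedman (1973) and its sharp form in arXiv:2612.33035, where a half-normal law also appears, are of the first type. Theorem 3 of Hansen, Reynaud-Bouret and Rivoirard (2015) is of the second type, and carries a factor logarithmic in the range of the variance. Under monotone sampling and stopping rules, Starr and Woodroofe (1968) and Shin, Ramdas and Rinaldo (2019) determine the sign of the bias of a sample mean. That sign suggests which tail is liberal, but does not bound the size in that tail. We also note that the FIB sample is a continuous-time version of the decoupled tangent sequences in de la Peña and Giné (1999).

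### Structure of the paper

Section 2 sets out the model and the tests, and Section 3 gives the finite-sample theory. Section 4 treats the branching ratio, Section 5 treats unit root tests, and Section 6 concludes. Proofs are collected in the Appendix.

### Notation

A sample is identified with its set of event times, an element of the space $\mathcal X$ of finite subsets of $(0,T]$. The cardinality of $x\in\mathcal X$ is $|x|$. A function on $\mathcal X$ is increasing or decreasing if it is weakly so under inclusion, and a set $B\subset\mathcal X$ is increasing or decreasing if its indicator $\mathbb I_B$ is.

For real $s$ and integer $j$, put $\pi_s(j):=e^{-s}s^j/j!$, with $0^0=1$ and $\pi_s(j)=0$ for $j<0$. Put $F_s(k):=\sum_{j\le k}\pi_s(j)$. For $s\ge0$ these are the Poisson probabilities and distribution function. Finally, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $P^*$ is the bootstrap probability given the data.

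## 2. The model and the bootstrap

### 2.1 The model

An *intensity rule* is a measurable function $\lambda(t;x)\ge0$ on $(0,T]\times\mathcal X$ that depends on $x$ only through $x\cap(0,t)$, and for which
$$\Lambda(x):=\int_0^T\lambda(t;x)\,dt$$
is bounded on $\{|x|\le k\}$ for each $k$. The null hypothesis $H_0$ is that the observed process $N$ is non-explosive with conditional intensity $\lambda(t;N)$. We write $n_T:=|N|$ and $\Lambda_T:=\Lambda(N)$.

**Assumption 1.** There is a constant $a\in[0,\infty)$ such that, for all $x\in\mathcal X$ and $t,u\in(0,T]$:

(a) $\lambda(u;x\cup\{t\})\ge\lambda(u;x)$;

(b) $\Lambda(x\cup\{t\})\le\Lambda(x)+a$.

The main example is the Hawkes process started empty,
$$\lambda(t;N)=\mu+aX(t),\qquad X(t):=\sum_{0<t_i<t}g(t-t_i),\tag{2.1}$$
where $\mu>0$ and the kernel shape $g$ is any probability density on $(0,\infty)$.

**Remark 2.1.**

(i) Assumption 1 also holds for $\lambda(t;N)=\psi(\mu(t)+\sum_{t_i<t}\gamma(t-t_i))$, where $\mu(\cdot)$ and $\gamma\ge0$ are integrable on $(0,T]$ and $\psi\ge0$ is nondecreasing and $L$-Lipschitz. Here $a=L\int_0^T\gamma$.

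(ii) Observed pre-sample events and strictly exogenous covariates are absorbed into $\mu(\cdot)$ by conditioning on them.

(iii) A linear Poisson autoregression with nonnegative coefficients corresponds to an intensity that is constant on each interval $(j-1,j]$. Then $a$ is the sum of the weights on past counts. $\square$

### 2.2 Fixed intensity count tests

With the null imposed, the scheme of CLRS applied to the number of events is as follows.

**Algorithm 1.**

(i) Given the data, draw a Poisson process $N^*$ on $(0,T]$ with intensity $t\mapsto\lambda(t;N)$, and let $n_T^*:=|N^*|$.

(ii) Compute the lower-tail and upper-tail $p$-values
$$p^-:=P^*(n_T^*\le n_T)=F_{\Lambda_T}(n_T),\qquad p^+:=P^*(n_T^*\ge n_T)=1-F_{\Lambda_T}(n_T-1).$$

These are also the FIB $p$-values of the maximum likelihood estimator (MLE) in the model $\theta\lambda(t;N)$ under $\theta=1$. Indeed, the MLE is $n_T/\Lambda_T$ and its FIB version is $n_T^*/\Lambda_T$.

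## 3. Size of the bootstrap in finite samples

### 3.1 Preliminaries

For measurable $B\subset\mathcal X$, define under $H_0$
$$q_k(s,B):=e^{s}E\big[\mathbb I_B(N)\,\pi_{s-\Lambda_T}(k-n_T)\big].\tag{3.1}$$
To interpret this, recall that the random time change turns $N$ into a unit Poisson process stopped at $\Lambda_T$. Continue that process up to time $s$. If $\Lambda\le s$ on $B$, then $k!\,q_k(s,B)/s^k$ is the probability of $B$ given that the continued process has $k$ points.

Our results rest on the following monotonicity in $k$. It is essential that part (i) places no restriction on samples with $k+1$ events.

**Lemma 1.** *Let $H_0$ and Assumption 1 hold, and let $s>0$ and $k\ge0$.*

*(i) If $B$ is increasing and $\Lambda(x)\le s$ for all $x\in B$ with $|x|\le k$, then $(k+1)q_{k+1}(s,B)\ge s\,q_k(s,B)$.*

*(ii) If $B$ is decreasing and $\Lambda\le s$ on $B$, then $(k+1)q_{k+1}(s,B)\le s\,q_k(s,B)$.*

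### 3.2 The lower tail

For $0\le a\le1$, put
$$\kappa(a):=\inf_{j\ge0}F_{aj}(j).$$
This function is nonincreasing and $\kappa(0)=1$. Since $F_j(j)>1/2$ for all $j$ (Teicher, 1955) and $F_j(j)\to1/2$, we have $\kappa(1)=1/2$. For $a<1$ we have $F_{aj}(j)\to1$, and hence $\kappa(a)>1/2$.

**Theorem 1.** *Let Assumption 1 hold with $a\le1$, and let $0<\alpha<1/2$. Under $H_0$, for every $T$,*
$$P(p^-\le\alpha)\le\frac{\alpha}{\kappa(a)}\le2\alpha.\tag{3.2}$$
*The bound remains true, with $p^-$ still computed from $\lambda$, if $N$ is any non-explosive simple point process whose intensity, relative to some filtration, is at least $\lambda(t;N)$.*

**Remark 3.1.**

(i) In model (2.1) with $\mu$ and $g$ given, compute $p^-$ at $a=1$. By the second statement, $2p^-$ is a valid finite-sample $p$-value for the composite hypothesis $a\ge1$, against the subcritical alternative $a<1$.

(ii) If $\Lambda_T-an_T$ were constant, $\Lambda_T$ would be the first passage time of a Poisson process to a line. Then (3.2) would follow from the classical argument behind Lévy's maximal inequality. The difficulty is that the line depends on the whole sample. The proof continues the time-changed process to the point where this random line meets the critical curve of the test. Whereas $\Lambda_T$ increases when events are added, that point decreases, and Lemma 1(i) shows that a lower-tail test performed there is conservative. $\square$

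### 3.3 Sharpness and the critical value

Fix the kernel shape $g$ in (2.1). Let $r_\alpha(\bar a)$ be the supremum of $P(p^-\le\alpha)$ under $H_0$ over all $\mu>0$, $T>0$ and $0\le a<\bar a$.

**Theorem 2.** *For every $g$ and $0<\alpha<1/2$,*
$$r_\alpha(1)=2\alpha,\qquad r_\alpha(\bar a)\ge\exp(-z_\alpha^2/2)\quad\text{for every }\bar a>1.$$

At $\alpha=0.05$ the worst-case size thus jumps from 10% to at least 25.8%. Moreover, $\exp(-z_\alpha^2/2)/\alpha\to\infty$ as $\alpha\to0$. Hence no bound of the form $C\alpha$ holds on any range $[0,\bar a)$ with $\bar a>1$. This does not conflict with Remark 3.1(i), because here $p^-$ is computed at the true supercritical value.

### 3.4 The upper tail and two-sided tests

To separate feedback from discreteness, let $\tilde p:=F_{\Lambda_T}(n_T-1)+U\pi_{\Lambda_T}(n_T)$, where $U$ is uniform on $(0,1)$ and independent of $N$.

**Theorem 3.** *Let $H_0$ and Assumption 1 hold, with any finite $a$. For all $\alpha\in(0,1)$,*
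$$P(p^+\le\alpha)\le\alpha\le P(\tilde p\le\alpha).$$
*Moreover, $\tilde p$ is uniformly distributed if and only if $N$ is a Poisson process.*

Thus, for $a\le1$, the two-sided test that spends $\alpha<1/2$ in each tail has size at most $\alpha+\alpha/\kappa(a)\le3\alpha$. Table 1 evaluates the bounds at the two endpoints and at the three branching ratios simulated by CLRS.

**Table 1.** Upper bounds on the size of nominal 5% FIB count tests, for all $T$.

| $a$ | 0 | 0.2 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
| $\kappa(a)$ | 1 | 0.9825 | 0.9098 | 0.7787 | 0.5 |
| Lower-tail test (%) | 5.00 | 5.09 | 5.50 | 6.43 | 10.00 |
| Two-sided test (%) | 5.00 | 5.05 | 5.25 | 5.72 | 7.50 |

*Note:* For $a>0$, $F_{a(j+1)}(j+1)-F_{aj}(j)$ has the sign of $1-\int_0^1e^{au}(1-\frac{u}{j+1})^j\,du$, which increases in $j$. For the three interior columns the infimum is attained at $j=1,1,3$. Sizes are rounded up.

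## 4. Inference on the branching ratio

### 4.1 Observed immigrants

Some data distinguish exogenous events, or immigrants, from triggered ones. Examples are tweets and re-tweets, or imported and local infections.

Suppose that there are finitely many immigrants. Suppose also that, given all their times, the triggered events have intensity $aX(t)$, where $X$ sums a known $g$ over earlier events of both kinds. With $n$ triggered events and $R:=\int_0^TX(t)\,dt$, the MLE is $n/R$. Inverting Algorithm 1 gives the interval of Garwood (1936),
$$\left[\frac{\chi^2_{2n}(\alpha)}{2R},\ \frac{\chi^2_{2n+2}(1-\alpha)}{2R}\right].\tag{4.1}$$
Here $\chi^2_d(\cdot)$ is the chi-squared quantile function, $\chi_0^2=0$, and the interval is $[0,\infty)$ if $R=0$. Applying Theorems 1 and 3 conditionally on the immigrants gives the following.

**Corollary 1.** *In this model, for $a\le1$ and $0<\alpha<1/2$, the interval (4.1) has coverage at least $1-\alpha-\alpha/\kappa(a)$, whatever $T$ and the law of the immigrants.*

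### 4.2 The percentile interval

We return to (2.1) with unlabelled events, and take $\mu$ and $g$ as known. The MLE $\hat a$ maximizes
$$\ell(b):=\int_0^T\log(\mu+bX(t))\,dN(t)-b\int_0^TX(t)\,dt,\qquad b\ge0.$$
As in CLRS, draw $N^*$ as a Poisson process with intensity $\mu+\hat aX(t)$. Obtain $\hat a^*$ by replacing $dN$ with $dN^*$ in $\ell$, keeping $X$ fixed. Let $\hat a_L$ and $\hat a_U$ be the $\alpha$- and $(1-\alpha)$-quantiles of $\hat a^*$ under $P^*$.

**Theorem 4.** *Fix $g$ and $0<\alpha<1/2$. Let $T\to\infty$, with $\mu=\mu_T$ such that $\mu_TT\to\infty$, and with $a=a_T$ in a compact subset of $(0,\infty)$. Then*
$$\limsup P(\hat a_L>a_T)\le\alpha.$$
*If in addition $a_T\le1$, then*
$$\limsup P(\hat a_U<a_T)\le2\alpha,$$
*and this bound is attained along some such sequence.*

In particular, for fixed $\mu$ the asymptotic coverage is at least $1-3\alpha$, uniformly over $a\in[\underline a,1]$ for any $\underline a>0$. No moment or smoothness condition is placed on $g$, so power law kernels are included. The proof does not need a limit law for $\hat a$ near criticality.

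## 5. Relation with unit root tests

Let $W$ be a Brownian motion, and let $dW_c=-cW_c\,du+dW$ with $W_c(0)=0$. Define
$$\tau_c:=\frac{\int_0^1W_c\,dW}{\big(\int_0^1W_c^2\,du\big)^{1/2}}.$$
This is the limit of the $t$-ratio, centered at the true root $1-c/n$, in a first-order autoregression started at zero and without deterministic terms. The case $c=0$ is the Dickey–Fuller law. The same variables arise as limits of $\Phi^{-1}(p^-)$ for nearly critical Hawkes processes, and so they inherit Theorem 1.

**Corollary 2.** *For all $c\ge0$ and $z\in\mathbb R$, $P(\tau_c\le z)\le2\Phi(z)$.*

Two-sided normal critical values are therefore asymptotically conservative for the left-tailed test at all these roots. Little is lost at $c=0$. The Dickey–Fuller critical values at 1%, 5% and 10% are $-2.566$, $-1.941$ and $-1.617$ (MacKinnon, 2010), while the corollary gives $-2.576$, $-1.960$ and $-1.645$. Abadir (1995) derives series for the law of $\tau_0$ and studies its tails. We are not aware of an earlier proof of the global inequality.

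## 6. Conclusions

For count tests of a specified self-exciting intensity, freezing the intensity at most doubles the one-sided level, provided that each event adds at most one unit of integrated intensity. This holds for every sample span, and neither the constant nor the threshold can be improved.

The finite-sample results do not cover weighted scores or estimated nuisance parameters, and Theorem 4 treats $\mu$ and $g$ as known. We also do not know the best two-sided constant, or whether Theorem 1 extends to marked processes in which only the mean productivity of an event is at most one.

## Appendix

Section A proves Lemma 1 and introduces a family of Poisson tests. Section B proves Theorems 1–3, and Section C proves Theorem 4 and Corollary 2.

## A. Auxiliary results

### A.1 Two identities

Write
$$\int f(x)\,dx:=f(\emptyset)+\sum_{n\ge1}\int_{0<t_1<\dots<t_n\le T}f(\{t_1,\dots,t_n\})\,dt_1\cdots dt_n,$$
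and let $J(x):=\prod_{t\in x}\lambda(t;x)$. Under $H_0$, $N$ has density $Je^{-\Lambda}$ with respect to $dx$ (Daley and Vere-Jones, 2003, Section 7.2). Hence (3.1) reads
$$q_k(s,B)=\int_{B\cap\{|x|\le k\}}J(x)\frac{(s-\Lambda(x))^{k-|x|}}{(k-|x|)!}\,dx.\tag{A.1}$$
We take (A.1) as the definition for an arbitrary intensity rule and real $s$. The integral converges absolutely. Indeed, $\Lambda$ is bounded on $\{|x|\le k\}$, and integrating out the last point of $x$ in $J(x)$ contributes a factor no larger than this bound.

The first lemma is an identity of Abel–Gontcharoff type, as used for epidemic final sizes by Lefèvre and Picard (1990). We include the short proof.

**Lemma A.1.** *For every intensity rule and every $k\ge0$:*

*(i) $q_k(s,\mathcal X)=s^k/k!$ for all real $s$;*

*(ii) if $s\ge0$ and $\Lambda\le s$ on $B$, then $0\le q_k(s,B)\le s^k/k!$.*

*Proof.* We use induction on $k$, for all rules at once. The case $k=0$ holds because $q_0(s,B)=\mathbb I_B(\emptyset)$.

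For $k\ge1$, put $L(t):=\int_0^t\lambda(u;\emptyset)\,du$. Let a superscript $t$ refer to the rule $\lambda^t(u;w):=\mathbb I(u>t)\lambda(u;\{t\}\cup w)$. If $x=\{t\}\cup w$ with $w\subset(t,T]$, then
$$J(x)=\lambda(t;\emptyset)J^t(w),\qquad\Lambda(x)=L(t)+\Lambda^t(w).$$
With $B^t:=\{w\subset(t,T]:\{t\}\cup w\in B\}$, it follows that
$$q_k(s,B)=\mathbb I_B(\emptyset)\frac{(s-L(T))^k}{k!}+\int_0^Tq^t_{k-1}(s-L(t),B^t)\,dL(t).$$

For (i), note that $J^t(w)=0$ unless $w\subset(t,T]$. By induction the integrand is therefore $(s-L(t))^{k-1}/(k-1)!$, and the two terms add up to $s^k/k!$.

For (ii), nonnegativity is clear from (A.1). The first term is at most $(s-L(T))_+^k/k!$. The set $B^t$ is empty if $L(t)>s$, and otherwise the integrand is at most $(s-L(t))^{k-1}/(k-1)!$. Hence the integral is at most $[s^k-(s-L(T))_+^k]/k!$. ∎

Under Assumption 1, for fixed $x$ and $t$,
$$\lambda^{x,t}(u;w):=\lambda(u;x\cup\{t\}\cup w)-\lambda(u;x)$$
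is an intensity rule. It describes the further events $w$ caused by inserting $t$ into $x$. Its integral is $\Lambda^{x,t}(w)=\Lambda(x\cup\{t\}\cup w)-\Lambda(x)$.

**Lemma A.2.** *Under Assumption 1, for $y\in\mathcal X$ and $t\in y$,*
$$J(y)=\sum_{x\sqcup w=y\setminus\{t\}}J(x)\,\lambda(t;x)\,J^{x,t}(w).$$

*Proof.* Each summand has one factor for each $u\in y$. The factor is $\lambda(u;x)$ if $u\in x\cup\{t\}$, and $\lambda(u;y)-\lambda(u;x)$ if $u\in w$.

If $w$ has a point before $t$, then $x$ and $y$ agree before the first such point, and its factor vanishes. So we may assume that $x$ contains $y\cap(0,t)$. All factors with $u\le t$ then equal $\lambda(u;y)$.

Now sum over the assignments of the points after $t$, starting from the last. The assignment of $u$ does not affect earlier factors, and its two possible factors add up to $\lambda(u;y)$. The total is $J(y)$. ∎

### A.2 Proof of Lemma 1

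In the integral over $y$ defining $(k+1)q_{k+1}(s,B)$, write $k+1=(k+1-|y|)+|y|$. The first part gives
$$s\,q_k(s,B)-\int_{B\cap\{|x|\le k\}}J(x)\Lambda(x)\frac{(s-\Lambda(x))^{k-|x|}}{(k-|x|)!}\,dx.$$

In the second part, write $|y|J(y)=\sum_{t\in y}J(y)$ and apply Lemma A.2. Integrating over $y$ and summing over its partitions into $x$, $\{t\}$ and $w$ is the same as integrating over $dx\,dt\,dw$. Also,
$$s-\Lambda(y)=s-\Lambda(x)-\Lambda^{x,t}(w),\qquad k+1-|y|=k-|x|-|w|.$$
Put $B^{x,t}:=\{w:x\cup\{t\}\cup w\in B\}$. Adding the two parts and using $\Lambda(x)=\int_0^T\lambda(t;x)\,dt$ yields
$$(k+1)q_{k+1}(s,B)-s\,q_k(s,B)=\int_{|x|\le k}J(x)\int_0^T\lambda(t;x)\,\Delta(x,t)\,dt\,dx,$$
where
$$\Delta(x,t):=q^{x,t}_{k-|x|}\big(s-\Lambda(x),B^{x,t}\big)-\mathbb I_B(x)\frac{(s-\Lambda(x))^{k-|x|}}{(k-|x|)!}.$$

Consider part (i). If $x\in B$, then $B^{x,t}=\mathcal X$, and $\Delta=0$ by Lemma A.1(i). If $x\notin B$, then $\Delta$ is an integral of terms
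$$J^{x,t}(w)\frac{(s-\Lambda(y))^{k+1-|y|}}{(k+1-|y|)!},\qquad y\in B,\quad|y|\le k+1.$$
These are nonnegative by hypothesis when $|y|\le k$. They are also nonnegative when $|y|=k+1$, because the exponent is zero. Hence $\Delta\ge0$.

Consider part (ii). If $x\notin B$, then $B^{x,t}$ is empty and $\Delta=0$. If $x\in B$, then $s-\Lambda(x)\ge0$ and $\Lambda^{x,t}\le s-\Lambda(x)$ on $B^{x,t}$. Hence $\Delta\le0$ by Lemma A.1(ii). ∎

### A.3 A family of Poisson tests

Fix $\alpha\in(0,1)$. Define $c_k$ by $F_{c_k}(k)=\alpha$ for $k\ge0$, and set $c_{-1}:=0$. Since $c_k$ is the upper $\alpha$-quantile of the gamma law with shape $k+1$, the sequence increases strictly to infinity. Moreover,
$$p^-\le\alpha\iff\Lambda_T\ge c_{n_T}.\tag{A.2}$$

For $s\in[c_{k-1},c_k)$, define $\rho_s\in[0,1)$ by $F_s(k-1)+\rho_s\pi_s(k)=\alpha$, and put
$$H_s(x):=F_{s-\Lambda(x)}(k-1-|x|)+\rho_s\,\pi_{s-\Lambda(x)}(k-|x|).$$
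When $s\ge\Lambda(x)$, this is the probability that the exact randomized Poisson test rejects after the sample has been continued to time $s$. We also use the formula when $s<\Lambda(x)$. Lemma A.1(i) gives
$$E\,H_s(N)=\alpha\qquad\text{for all }s\ge0.\tag{A.3}$$

The map $s\mapsto H_s(x)$ is continuous, because $\rho_s\to1$ as $s\uparrow c_k$ and $\rho_{c_k}=0$ for $k\ge0$. On $(c_{k-1},c_k)$ it is smooth. Using $\partial_s\pi_s(j)=\pi_s(j-1)-\pi_s(j)$ and differentiating the definition of $\rho_s$, we get $\rho_s'-\rho_s=(1-\rho_s)k/s$. Therefore
$$\partial_sH_s(x)=(1-\rho_s)\Big[\frac ks\,\pi_{s-\Lambda(x)}(k-|x|)-\pi_{s-\Lambda(x)}(k-1-|x|)\Big].$$
This vanishes for $k=0$. For $k\ge1$ and $s\in(c_{k-1},c_k)$ it gives
$$E\big[\mathbb I_B(N)\,\partial_sH_s(N)\big]=\frac{(1-\rho_s)e^{-s}}{s}\big[k\,q_k(s,B)-s\,q_{k-1}(s,B)\big].\tag{A.4}$$

For $s$ in a bounded set, $H_s(x)$ and $\partial_sH_s(x)$ vanish unless $|x|$ is below a fixed bound. They are thus uniformly bounded, which justifies the uses of Fubini's theorem below.

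## B. Proofs of the finite-sample results

### B.1 Proof of Theorem 1

*Step 1: a decreasing horizon.* By Assumption 1(b), $D(x):=\Lambda(x)-a|x|$ is decreasing. Define
$$K(x):=\max\{j\ge0:c_j\le D(x)+aj\},$$
with $K(x):=-1$ if there is no such $j$. Since $\alpha<1/2$, the central limit theorem gives $c_j-j\to\infty$. As $a\le1$, the maximum is finite.

Put $\sigma:=D+aK$ if $K\ge0$, and $\sigma:=0$ otherwise. The definition of $K$ gives
$$c_K\le\sigma<c_{K+1}.\tag{B.1}$$
Both $K$ and $\sigma$ are decreasing. So is the set $A:=\{x:|x|\le K(x)\}$. By (A.2), $p^-\le\alpha$ means $c_{n_T}\le D(N)+an_T$, which implies $N\in A$. It therefore suffices to bound $P(N\in A)$.

*Step 2: the test at time $\sigma$ is conservative.* The set $B_s:=\{\sigma<s\}$ is increasing. Let $k\ge1$ and $s\in(c_{k-1},c_k)$, and let $x\in B_s$ with $|x|\le k-1$. Then $K(x)\le k-1$ by (B.1), and
$$\Lambda(x)\le D(x)+a(k-1).$$
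If $K(x)=k-1$, the right-hand side equals $\sigma(x)<s$. If $K(x)<k-1$, it is smaller than $c_{k-1}<s$ by the maximality of $K$.

Lemma 1(i) thus applies with $k-1$ in place of $k$, and (A.4) is nonnegative for $B=B_s$. For any $S>\sigma(\emptyset)$, (A.3) now gives
$$\alpha-E\,H_{\sigma(N)}(N)=\int_0^SE\big[\mathbb I_{B_s}(N)\,\partial_sH_s(N)\big]\,ds\ge0.\tag{B.2}$$

*Step 3: comparison with the FIB test.* By (B.1),
$$H_\sigma(x)=F_{\sigma-\Lambda}(K-|x|)+\rho_\sigma\,\pi_{\sigma-\Lambda}(K+1-|x|).$$
If $x\in A$, put $j:=K-|x|\ge0$. Then $\sigma-\Lambda=aj$, so $H_\sigma(x)\ge F_{aj}(j)\ge\kappa(a)$. If $|x|=K+1$, then $H_\sigma(x)=\rho_\sigma e^{\Lambda-\sigma}\ge0$. If $|x|>K+1$, then $H_\sigma(x)=0$.

Hence $H_\sigma\ge\kappa(a)\mathbb I_A$, and (B.2) gives $P(N\in A)\le\alpha/\kappa(a)$.

*Step 4: larger intensities.* Let $N$ have predictable intensity $\lambda^\circ(t)\ge\lambda(t;N)$. Construct $N'\subset N$ in time order, using independent uniform variables to keep an event at $t$ with probability $\lambda(t;N')/\lambda^\circ(t)$. This ratio is at most one by Assumption 1(a). The thinned process has intensity $\lambda(t;N')$, so it satisfies $H_0$. Since $A$ is decreasing,
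$$P(N\in A)\le P(N'\in A)\le\alpha/\kappa(a).\qquad∎$$

### B.2 Proof of Theorem 2

Fix $b\in\mathbb R$. For large $m$, take $\mu=m/T$ and $a=1+b/m$. We use the cluster representation of Hawkes and Oakes (1974). A Poisson$(m)$ number of immigrants arrive at times $TU_i$, with $U_i$ independent and uniform. Each event has a Poisson$(a)$ number of children, at independent delays with density $g$. The $U_i$, the trees and the delays can be chosen not to depend on $T$.

Let $Y\le\infty$ be the total size of the trees. The total progeny formula (Dwass, 1969) gives
$$P(Y=j)=\frac{m}{m+aj}\,\pi_{m+aj}(j),\qquad j=0,1,\dots$$
On $\{Y<\infty\}$, as $T\to\infty$, eventually $n_T=Y$, and $\Lambda_T\to m+aY$. By Fatou's lemma,
$$\liminf_{T\to\infty}P(p^-\le\alpha)\ge\sum_{j\ge0}P(Y=j)\,\mathbb I\big(F_{m+aj}(j)<\alpha\big).$$

Put $h_b(v):=(1+bv)/\sqrt v$ and $j=\lfloor vm^2\rfloor$ for $v>0$. As $m\to\infty$, Stirling's formula and the central limit theorem give
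$$m^2P(Y=j)\to v^{-3/2}\phi(h_b(v)),\qquad F_{m+aj}(j)\to\Phi(-h_b(v)).$$
Writing the sum as an integral over $v$ and using Fatou's lemma again,
$$\liminf_{m\to\infty}\liminf_{T\to\infty}P(p^-\le\alpha)\ge I(b):=\int_0^\infty\mathbb I(h_b(v)>z_\alpha)\,v^{-3/2}\phi(h_b(v))\,dv.\tag{B.3}$$

The substitution $u=v^{-1/2}$ gives $I(0)=2\alpha$, and $\liminf_{b\uparrow0}I(b)\ge I(0)$ by Fatou's lemma. Negative $b$ corresponds to $a<1$, so $r_\alpha(1)\ge2\alpha$. Theorem 1 gives the reverse inequality.

If $b>z_\alpha^2/4$, then $h_b\ge2\sqrt b>z_\alpha$ everywhere. The integrand in (B.3) is then the density of the first passage to $-1$ of a Brownian motion with drift $b$. Thus $I(b)=e^{-2b}$. Since $1+b/m<\bar a$ for large $m$, letting $b\downarrow z_\alpha^2/4$ completes the proof. ∎

### B.3 Proof of Theorem 3

By construction, $P(\tilde p\le\alpha\mid N)=H_{\Lambda_T}(N)$. For $S>0$,
$$E\big[\mathbb I(\Lambda_T\le S)\big(H_S(N)-H_{\Lambda_T}(N)\big)\big]=\int_0^SE\big[\mathbb I(\Lambda_T\le s)\,\partial_sH_s(N)\big]\,ds.$$
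The set $\{\Lambda\le s\}$ is decreasing, so the integrand on the right is nonpositive by (A.4) and Lemma 1(ii).

For fixed $x$ and $S\ge\Lambda(x)$, we have $H_S(x)\in[0,1]$. The index $k$ associated with $S$ satisfies $(k-S)/\sqrt S\to\Phi^{-1}(\alpha)$, so $H_S(x)\to\alpha$ by the central limit theorem. Bounded convergence gives
$$\alpha-P(\tilde p\le\alpha)=\int_0^\infty E\big[\mathbb I(\Lambda_T\le s)\,\partial_sH_s(N)\big]\,ds\le0.\tag{B.4}$$
This holds at every level. Since $p^+\ge1-\tilde p$, we get $P(p^+\le\alpha)\le1-P(\tilde p<1-\alpha)\le\alpha$.

Now suppose that $\tilde p$ is uniform, so that the integrand in (B.4) vanishes almost everywhere for each $\alpha$. For fixed $k\ge1$, the intervals $(c_{k-1},c_k)$ cover $(0,\infty)$ as $\alpha$ ranges over the rationals in $(0,1)$. By (A.4), for almost every $s$, the numbers $q_k=q_k(s,\{\Lambda\le s\})$ therefore satisfy $kq_k=sq_{k-1}$ for all $k\ge1$. Hence
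$$P(\Lambda_T\le s)=e^{-s}\sum_{k\ge0}q_k=q_0=\mathbb I(\Lambda(\emptyset)\le s).$$
Thus $\Lambda_T=\Lambda(\emptyset)$ almost surely. By Assumption 1(a), $\lambda(t;N)=\lambda(t;\emptyset)$ for almost all $t$, so $N$ is Poisson. The converse is immediate. ∎

## C. Proofs of the asymptotic results

### C.1 Proof of Theorem 4

By passing to subsequences, we may assume that $a=a_T\to a_\infty\in(0,\infty)$. Integrals are over $(0,T]$. Put $m:=\mu T$, $\lambda:=\mu+aX$ and $dM:=dN-\lambda\,dt$, and define
$$\xi:=X/\lambda\in[0,1/a],\qquad S:=\int\xi\,dM,\qquad V:=\int\xi^2\lambda\,dt,\qquad Z:=S/\sqrt V.$$
Let $\hat p:=P^*(\hat a^*\ge a)$. The definition of the quantiles gives
$$\{\hat p<\alpha\}\subset\{\hat a_U<a\}\subset\{\hat p\le\alpha\},\qquad\{\hat a_L>a\}\subset\{\hat p\ge1-\alpha\}.\tag{C.1}$$
We repeatedly use that $\Phi((1+\delta_1)z+\delta_2)-\Phi(z)\to0$ uniformly in $z$ as $\delta_1,\delta_2\to0$. Tightness of $Z$ is therefore not needed.

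*Step 1: the information diverges.* We have $\Lambda_T=m+a\sum_{t_i\le T}G(T-t_i)$, where $G$ is the distribution function of $g$. Keep only the first $r$ generations of the cluster representation. Their contribution is a sum of a Poisson$(m)$ number of i.i.d. terms, with bounded second moments and with mean tending to $\sum_{j=1}^ra_\infty^j$. Since $m\to\infty$,
$$\Lambda_T/m\ge\sum_{j=0}^ra_\infty^j-o_p(1)\qquad\text{for every }r.\tag{C.2}$$
By the Cauchy–Schwarz inequality,
$$a^2V=\int\frac{(\lambda-\mu)^2}{\lambda}\,dt\ge\frac{(\Lambda_T-m)^2}{\Lambda_T}.$$
Hence, for some $\eta>0$, $V\ge\eta m$ with probability tending to one. On that event $\int X\,dt>0$, so the original and bootstrap likelihoods have unique maximizers.

*Step 2: expansion of the MLE.* Let $Y$ be a local martingale started at zero whose predictable variation at time $t$ is at most $C\int_0^t\xi^2\lambda\,du$. Split according to $V\in[2^jv,2^{j+1}v)$, stop when this integral exceeds $2^{j+1}v$, and apply Chebyshev's inequality. This gives
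$$P(|Y_T|>\delta V,\ V\ge v)\le\sum_{j\ge0}\frac{C2^{j+1}v}{(\delta2^jv)^2}=\frac{4C}{\delta^2v}.$$
Applying this to $\int\xi\,dM$ and $\int\xi^2\,dM$ shows that $S/V\to_p0$ and $V^{-1}\int\xi^2\,dN\to_p1$.

Put $\xi_b:=X/(\mu+bX)$. For $b>0$,
$$\ell'(b)=S-(b-a)\int\xi\,\xi_b\,dN,$$
and $\xi_b$ lies between $\xi$ and $(a/b)\xi$. For any $\delta\in(0,1)$, therefore, $\ell'$ is positive at $(1-\delta)a$ and negative at $(1+\delta)a$ with probability tending to one. By concavity, $\hat a/a\to_p1$. The equation $\ell'(\hat a)=0$ then yields
$$(\hat a-a)\sqrt V=Z\,(1+o_p(1)).$$

*Step 3: the bootstrap.* By concavity, $\hat a^*\ge a$ if and only if $\int\xi\,dN^*-\int X\,dt\ge0$. Under $P^*$ this variable has mean $(\hat a-a)V$ and variance
$$\int\xi^2(\mu+\hat aX)\,dt=V(1+o_p(1)).$$
It is a shifted compound Poisson variable with jumps at most $1/a$. The Berry–Esseen error is at most an absolute constant times the jump bound divided by the standard deviation. Hence
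$$\hat p=\Phi(Z)+o_p(1).\tag{C.3}$$

*Step 4: the case $a_\infty<1$.* We have $V=\int f(X)\,dt$ with $f(x)=x^2/(\mu+ax)$, and $0\le f'\le1/a$. Adding a cluster of $Q$ events raises $\int X\,dt$ by at most $Q$, and hence changes $V$ by at most $Q/a$. The second moment of the cluster size stays bounded because $a_\infty<1$.

The Poincaré inequality bounds the variance of a Poisson functional by the integrated mean square effect of adding one point (Last and Penrose, 2018, Chapter 18). Applied to the Poisson process of clusters, it gives $\operatorname{Var}(V)=O(m)$. By Step 1, $EV\ge\eta m/2$ eventually, so $V/EV\to_p1$.

The martingale with terminal value $S/\sqrt{EV}$ thus has predictable variation tending to one and jumps tending uniformly to zero. The martingale central limit theorem (Rebolledo, 1980) gives $Z\to_d\mathcal N(0,1)$. By (C.1) and (C.3), both error probabilities have upper limit at most $\alpha$.

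*Step 5: the case $a_\infty\ge1$.* By (C.2), $\Lambda_T/m\to_p\infty$. Since $a\xi=1-\mu/\lambda$,
$$aS=n_T-\Lambda_T-\int\frac\mu\lambda\,dM,\qquad\Lambda_T-2m\le a^2V\le\Lambda_T.$$
The stochastic integral has variance $E\int\mu^2\lambda^{-1}dt\le m$. Combining this with (C.3) and the normal approximation to the Poisson law gives
$$\hat p=\Phi\Big(\frac{n_T-\Lambda_T}{\sqrt{\Lambda_T}}\Big)+o_p(1)=p^-+o_p(1)=1-p^++o_p(1).\tag{C.4}$$
Apply Theorem 3, and also Theorem 1 when $a_T\le1$, at level $\alpha+\delta$. Letting $\delta\downarrow0$ and using (C.1) proves both bounds.

Finally, take $a_T=1$. By (B.3) with $b=0$ and a diagonal argument, $m_T\to\infty$ can be chosen so slowly that $\liminf P(p^-\le\alpha')\ge2\alpha'$ for every rational $\alpha'\in(0,1/2)$. Then (C.1) and (C.4) give $P(\hat a_U<1)\to2\alpha$. ∎

### C.2 Proof of Corollary 2

Only $z<0$ needs proof. Let $c>0$, and consider (2.1) with $g(t)=e^{-t}$, $\mu=1/4$ and $a=1-2c/T$. By Theorem 2.2 of Jaisson and Rosenbaum (2015), $\lambda(Tu)/T$, $u\in[0,1]$, converges in law in the Skorokhod topology to the unique solution of
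$$dY=(1/4-2cY)\,du+\sqrt Y\,dB,\qquad Y(0)=0,$$
where $B$ is a Brownian motion. By Itô's formula we may take $Y=W_c^2/4$, and then
$$Y(1)+2c\int_0^1Y\,du-\frac14=\frac12\int_0^1W_c\,dW.$$

For this kernel, $d\lambda=-(\lambda-\mu)\,dt+a\,dN$. Almost surely, therefore,
$$a(n_T-\Lambda_T)=\lambda(T)-\mu+(1-a)\Lambda_T-\mu T.$$
By the continuous mapping theorem,
$$\Big(\frac{n_T-\Lambda_T}{T},\frac{\Lambda_T}{T^2}\Big)\to_d\Big(\frac12\int_0^1W_c\,dW,\ \frac14\int_0^1W_c^2\,du\Big).$$
Hence $p^-\to_d\Phi(\tau_c)$. Theorem 1 with $\alpha=\Phi(z)$ and the portmanteau theorem give $P(\tau_c<z)\le2\Phi(z)$.

Since $\tau_c\to_p\tau_0$ as $c\downarrow0$, the same inequality holds for $c=0$. Taking right limits in $z$ completes the proof. ∎
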